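\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bs}{\mathcal{B}_{\mathrm{sum}}}
\newcommand{\Br}{\mathcal{B}_{\mathrm{root}}}

\begin{document}
\title{The Limits of Online ARMA Prediction under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret of predicting a bounded $\mathrm{ARMA}(k,q)$ series whose coefficients drift with total variation $1\le V\le T$, under squared loss and arbitrary bounded noise. Up to constants depending on $k$ and $q$, it is
$\min\{T^{1/3}(V/\mu^r)^{2/3},\,T^{(2r+1)/(2r+3)}V^{2/(2r+3)}\}$, where $\mu\ge0$ is the invertibility margin. Here $r=1$ if the moving average coefficients satisfy the $\ell_1$ condition of Anava, Hazan, Mannor and Shamir, and $r=q$ if they satisfy only the usual condition on the roots. Thus the $\ell_1$ condition, which was conjectured to be an artifact of the analysis, changes the optimal rate once the coefficients move. The two conditions differ exponentially for a learner who is told all the coefficients in advance.
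\end{abstract}

\section{Introduction}

An autoregressive moving average (ARMA) model expresses each value of a time series through its last $k$ values and the last $q$ noise terms. The noise terms are never observed. Anava, Hazan, Mannor and Shamir \cite{AHMS13} showed that an online learner can nevertheless compete with a predictor that sees them, with regret $O(\log^2T)$ for the squared loss. Their theorems concern fixed coefficients, and require the moving average (MA) coefficients to satisfy $\sum_i|\beta_i|<1-\mu$ for a constant $\mu>0$.

That work suggests two extensions. First, two of its four synthetic experiments let the coefficients change in time, and robustness to such change is presented as an advantage of the online approach. Second, its conclusion conjectures that the condition on $\beta$ is needed only for the proof.

In this paper we show that the two extensions conflict, and we measure the conflict up to constant factors. With fixed coefficients, the $\ell_1$ condition can be replaced by the classical condition on the roots, even with no margin. With drifting coefficients, removing the margin raises the exponent of the regret. Passing to the root condition raises it again, towards one as $q$ grows.

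\subsection{Summary of results}

Our main result, Theorem \ref{main}, gives the minimax regret as a function of the horizon $T$, the drift $V$ and the margin $\mu$. In the lower bound the MA coefficients are fixed and known, and a single autoregressive (AR) coefficient moves. For $\mu=0$ its noise is i.i.d. The matching algorithm handles adversarial noise and drift in all coefficients, and competes with the best drifting ARMA predictor in hindsight. Theorem \ref{informed} treats a learner who knows the entire coefficient path. For $V=1$ and $q\ge2$ the rates are as follows.

\begin{center}
\begin{tabular}{l|c|c}
condition on the MA part & unknown coefficients & known coefficients\\ \hline
either condition, constant margin & $\Theta(T^{1/3})$ & $O(\log T)$\\
$\sum_i|\beta_i|\le1$ & $\Theta(T^{3/5})$ & $O(\log T)$\\
roots in the closed unit disc & $\Theta(T^{(2q+1)/(2q+3)})$ & $\Theta(T^{q/(q+1)})$
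\end{tabular}
\end{center}

\subsection{Related work}

The method of \cite{AHMS13} was extended to integrated and seasonal models under the root condition in \cite{LHZS16,XBL16}. Marginally stable linear systems are treated in \cite{GLS20}. These works assume a fixed model. Giraud, Roueff and Sanchez-Perez \cite{GRS15} give minimax forecasting rates for smoothly varying stable AR models, which have no hidden regressors. For the invertibility of time-varying ARMA models see \cite{KPMC21}. We know of no earlier minimax regret bound for drifting ARMA models.

For exp-concave losses, Baby and Wang \cite{BW21} showed that the optimal regret against a moving comparator is $T^{1/3}V^{2/3}$ up to logarithms, and \cite{LWZ26} settles the dependence on the dimension. To apply these results one must first approximate the ARMA model by an AR model, whose dimension and norm diverge as $\mu\to0$. Our lower bound shows that the rate $T^{1/3}V^{2/3}$ itself fails in this limit. The exponent that replaces it is the one for estimating a trend of order $r$ in independent noise \cite{BW20}. The reason is that inverting a unit root of multiplicity $r$ integrates the drift $r$ times.

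We use several existing ideas. The algorithm passes weight between experts as in \cite{HW98}, and its analysis cuts time into intervals of small variation as in \cite{BW21}. Replacing a comparator by an unbiased random one is Maurey's sampling argument, which is applied to dynamic regret in \cite{WYY26}. The additional difficulty here is that the regressors are hidden and depend nonlinearly on the whole coefficient path, so that errors in them need not be forgotten. Norms adapted to frozen coefficients, and resonant counterexamples, are classical for slowly varying systems \cite{Des70} and hyperbolic equations \cite{CDS79}. The estimation bound in Section \ref{sec:known} is a form of the van Trees inequality \cite{GL95}.

\section{Preliminaries and model}

Throughout, $k,q\ge1$, $d=k+q$ and $T\ge2$. The letters $c,C$ denote positive constants that depend only on $k$ and $q$ and may change from line to line.

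\subsection{Time series with drifting coefficients}

Let $X_t$ be the signal and $\epsilon_t$ the noise at time $t$, and write
\[
\phi_t=(X_{t-1},\dots,X_{t-k},\epsilon_{t-1},\dots,\epsilon_{t-q}).
\]
The coefficients at time $t$ are $\theta_t=(\alpha_t,\beta_t)\in\R^k\times\R^q$, and
\begin{equation}\label{model}
X_t=\theta_t\cdot\phi_t+\epsilon_t,\qquad t=1,\dots,T.
\end{equation}
For $\beta\in\R^q$ let $b(z)=1+\sum_i\beta_iz^i=\prod_{i=1}^q(1-\rho_iz)$. We call the $\rho_i$ the \emph{roots} of $\beta$. For $0\le\mu\le1$ define
\[
\Bs(\mu)=\{\beta:\|\beta\|_1\le1-\mu\},\qquad
\Br(\mu)=\{\beta:\max_i|\rho_i|\le1-\mu\}.
\]
The first set corresponds to Assumption 4 of \cite{AHMS13}, and the second to invertibility. Both lie in $\Br(0)$. We read $1/0$ as $\infty$.

\subsection{The online setting}

The learner is given the initial signals $X_t$, $t\le0$. In round $t$ it predicts $\tilde X_t$ and then observes $X_t$. It never observes a noise term. Its regret is
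\[
\sum_{t=1}^T(X_t-\tilde X_t)^2-\min_{\theta'}\sum_{t=1}^T(X_t-\theta'_t\cdot\phi_t)^2,
\]
where $\theta'$ ranges over paths in $\mathcal K=[-2^q,2^q]^d$ with $\sum_t\|\theta'_{t+1}-\theta'_t\|_1\le V$. As in \cite{AHMS13}, the comparator uses the true noise terms.

\subsection{Our assumptions}\label{sec:ass}

An \emph{instance} is a solution of \eqref{model} with the following properties.
\begin{enumerate}
\item $|X_t|\le1$ and $|\epsilon_t|\le1$ for all $t$, including $t\le0$. The noise is otherwise arbitrary.
\item $\|\alpha_t\|_\infty\le2$. Any constant bound is allowed in \cite{AHMS13}. We take $2$ because our lower bound uses values slightly above $1$.
\item $\beta_t\in\B$, where $\B$ is a known nonempty subset of $\Br(0)$.
\item $\sum_t\|\theta_{t+1}-\theta_t\|_1\le V$, where $V$ is known.
\end{enumerate}
The generating path is then one of the comparators, and its loss is $\sum_t\epsilon_t^2$. We denote by $R_T(V,\B)$ the infimum, over possibly randomized learners, of the worst expected regret on an instance.

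\section{Online prediction under drift}

For an integer $r\ge1$ let
\[
\Psi_r=\min\Big\{T^{1/3}\big(V/\mu^r\big)^{2/3},\ T^{\frac{2r+1}{2r+3}}V^{\frac2{2r+3}}\Big\}.
\]

\begin{theorem}\label{main}
For all $1\le V\le T$ and $0\le\mu\le1$,
\[
c\Psi_1\le R_T(V,\Bs(\mu))\le C\Psi_1,\qquad
c\Psi_q\le R_T(V,\Br(\mu))\le C\Psi_q .
\]
\end{theorem}

We first reduce this statement to Theorems \ref{lower} and \ref{upper}, and then prove those.

\subsection{The parameters and their calculation}\label{sec:par}

Write $1/b(z)=\sum_{j\ge0}h_jz^j$. The \emph{gain} of $\B$ at time scale $\tau\ge1$ is
\[
G_\B(\tau)=\sup_{\beta\in\B}\sum_{j\ge0}|h_j|e^{-j/\tau}.
\]
This weighted $\ell_1$ norm of power series is submultiplicative. For $\Bs(\mu)$ expand $1/b=\sum_n(1-b)^n$, and for $\Br(\mu)$ expand each factor $1/(1-\rho_iz)$. With $r=1$ and $r=q$ respectively, we get
\begin{equation}\label{gain}
1\le G_\B(\tau)\le\big(1-(1-\mu)e^{-1/\tau}\big)^{-r}\le\big(2\min\{\tau,1/\mu\}\big)^r .
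\end{equation}
For $1\le V\le T$, the \emph{critical time scale} $\tau_*\in[1,T^{2/3}]$ is defined by
\begin{equation}\label{crit}
\tau_*^{3/2}\min\{\tau_*,1/\mu\}^r=T/V.
\end{equation}
Solving this equation gives $T/\tau_*=\Psi_r$.

\begin{proof}[Proof of Theorem \ref{main}]
The lower bounds are Theorem \ref{lower} with $r=1$ and $r=q$. For the upper bounds, apply Theorem \ref{upper} with the largest power of two $\tau\le\tau_*$. By \eqref{gain} and \eqref{crit}, both $T/\tau$ and $V\sqrt\tau\,G_\B(\tau)$ are at most $C\Psi_r$. So is $\log T$, since $\Psi_r\ge T^{1/3}$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{lower}
Let $1\le r\le q$, $0\le\mu\le1$ and $1\le V\le T$. There is a random instance with the constant MA polynomial $b(z)=(1-(1-\mu)z)^r$ and a single nonzero AR coefficient, on which every learner satisfies
\[
\E\sum_{t=1}^T\big[(X_t-\tilde X_t)^2-\epsilon_t^2\big]\ge c\Psi_r .
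\]
If $\mu=0$, then $\epsilon_1,\dots,\epsilon_T$ are i.i.d.\ with mean zero.
\end{theorem}

\begin{proof}
The idea is that if the signal stays near a nonzero level, then a tiny change in the AR coefficient acts as a constant input to the filter $1/b$, which amplifies it. This lets us hide one bit in each block of rounds at very little cost in variation. Learning each bit costs the learner a constant.

\medskip\noindent\textbf{Step 1: the instance.}
Put $\tau=\lceil\tau_*\rceil\le T$, $L=\min\{\tau,1/\mu\}$, $\Gamma=L^r$ and $\kappa=b(1)=\mu^r$. Then $\kappa L\le1$ and $\kappa\Gamma\le1$. Here $h_j=\binom{j+r-1}{r-1}(1-\mu)^j\ge0$, and $H_n=\sum_{j<n}h_j$ satisfies
\begin{equation}\label{hfacts}
H_\tau\le\Gamma,\qquad H_n\ge c\Gamma\quad(n\ge\tau/2),\qquad\sum_{j<\tau}jh_j\le rL\Gamma .
\end{equation}
Indeed, $H_n$ lies between the $r$th powers of $\sum_{j<\lceil n/r\rceil}(1-\mu)^j$ and $\sum_{j<n}(1-\mu)^j$. The last inequality follows by applying the same upper bound to $(1/b)'=r(1-\mu)(1-(1-\mu)z)^{-r-1}$.

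Let $0<\iota\le\sigma/3$ be small constants and set
\[
\delta=\frac{\iota}{\Gamma\sqrt\tau}.
\]
Let $\eta_t$ be i.i.d.\ with density $p(x)=\sigma^{-1}\cos^2(\pi x/2\sigma)$ on $[-\sigma,\sigma]$. Its variance $\bar\sigma^2=(1/3-2/\pi^2)\sigma^2$ lies in $[\sigma^2/8,\sigma^2]$, and $\int((\sqrt p)')^2=\pi^2/(4\sigma^2)$.

We generate $\lceil T/\tau\rceil$ blocks of $\tau$ rounds and keep the first $T$ rounds. With $*$ denoting convolution, the signal is
\[
X_t=\alpha_tX_{t-1}+(b*\epsilon)_t,\qquad\alpha_t=\bar\alpha+s\delta .
\]
Both $\bar\alpha$ and $s$ are constant on a block. The value $\bar\alpha$ is determined by the earlier blocks, and $s$ is a fresh uniform sign. If $t$ is the $n$th round of its block, let
\[
m_t=\delta\sum_{j<n}h_jX_{t-1-j}.
\]
Call round $t$ \emph{active} if $X_{t-1}$ lies in a fixed interval $A$. Set $\epsilon_t=\eta_t$ in active rounds and $\epsilon_t=-sm_t$ in the others. Inactive rounds serve only to keep the signal bounded.

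Lemma \ref{stab} below specifies $\sigma,\iota,A,\bar\alpha$ and the initial values in terms of a small number $a$. It guarantees that $|X_t|\le1$, and hence $|m_t|\le\iota/\sqrt\tau$ and $|\epsilon_t|\le\sigma$. It also guarantees that $\alpha_t$ changes by at most $22\delta$ between blocks. By \eqref{crit}, the total variation is at most $22\delta T/\tau\le22\iota V\le V$.

\medskip\noindent\textbf{Step 2: the loss in one round.}
Fix a block, and reveal to the learner all signs and noise terms that precede it. Let $e_t=\epsilon_t+sm_t$ inside the block and $e_t=\epsilon_t$ before it. Since $h$ is the convolution inverse of $b$, inside the block we have
\[
X_t=\bar\alpha X_{t-1}+(b*e)_t .
\]
So observing the signal is equivalent to observing $e$. Moreover, $X_t-e_t$, $m_t$ and the activity of round $t$ are known before round $t$.

Let $\hat s_t$ be the conditional mean of $s$ given what is known before round $t$. In an active round, $e_t=\eta_t+sm_t$ has conditional variance $\bar\sigma^2+m_t^2(1-\hat s_t^2)$, while $\epsilon_t^2$ has conditional mean $\bar\sigma^2$. In an inactive round, $e_t=0$ and $\epsilon_t^2=m_t^2$. Therefore
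\begin{equation}\label{round}
\E\big[(X_t-\tilde X_t)^2-\epsilon_t^2\big]\ge\E m_t^2-\frac{\iota^2}{\tau}\Big(\E\hat s_t^2+2\Pr[t\text{ is inactive}]\Big).
\end{equation}

\noindent\textbf{Step 3: the sign stays hidden.}
Condition on the earlier blocks. Let $P_\pm$ be the laws, given $s=\pm1$, of the values of $e$ observed so far in the block. An inactive round has the same conditional law under both signs. In an active round the two conditional laws have Hellinger affinity
\[
\int\sqrt{p(x-m_t)p(x+m_t)}\,dx\ge1-\tfrac12(2m_t)^2\int((\sqrt p)')^2\ge1-\frac{\pi^2\iota^2}{2\sigma^2\tau}.
\]
Integrating out one round at a time gives $\int\sqrt{P_+P_-}\ge1-\pi^2\iota^2/(2\sigma^2)$. Hence
\[
\E\hat s_t^2=\frac12\int\frac{(P_+-P_-)^2}{P_++P_-}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\frac{\pi^2\iota^2}{\sigma^2}.
\]

\noindent\textbf{Step 4: summation.}
At least $T/4$ of the first $T$ rounds have index $n\ge\tau/2$ in their block. By Lemma \ref{stab}, the sum of \eqref{round} over $t\le T$ is at least $(\iota^2T/\tau)(ca^2-Ca^4)$. Fixing $a$ small enough and using $T/\tau\ge\Psi_r/2$ completes the proof.
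\end{proof}

It remains to keep the signal bounded and, for most of the time, at a useful level.

\begin{lemma}\label{stab}
Let $a>0$ be sufficiently small and let $\sigma=a^5$. One can choose $\iota\in\{a^7,a^{42}\}$, the interval $A$, the initial values and the rule for $\bar\alpha$ so that the following hold, with $c,C$ independent of $a$.
\begin{enumerate}
\item[(i)] Always $|X_t|\le1$, $|\alpha_t|\le2$ and $|\alpha_{t+1}-\alpha_t|\le22\delta$.
\item[(ii)] $\E m_t^2\ge ca^2\iota^2/\tau$ whenever $t$ has index $n\ge\tau/2$ in its block.
\item[(iii)] The expected number of inactive rounds is at most $Ca^4T$. If $\mu=0$, there are none.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\epsilon_t=0$ for $t\le0$. Write $b(z)=\kappa+(1-z)\tilde b(z)$ and define the \emph{level} $Z_t=X_t-(\tilde b*\epsilon)_t$. Then
\begin{equation}\label{level}
Z_t=Z_{t-1}+(\alpha_t-1)X_{t-1}+\kappa\epsilon_t .
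\end{equation}
The bounds on the signal are proved by induction on $t$. As long as the earlier signals lie in $[-1,1]$, we have $|\epsilon_t|\le\sigma$, $|X_t-Z_t|\le C\sigma$ and $|\kappa m_t|\le\delta$. Note also that $1/\Gamma=\max\{\tau^{-r},\kappa\}$. The bounds on $\alpha_t$ will be immediate from the choice of $\bar\alpha$.

\medskip\noindent\textbf{Case 1: $\kappa\sqrt\tau\le a^{14}$.}
The noise barely moves the level, and we hold it near $1/2$ by feedback. Take $\iota=a^7$, $A=[1/4,3/4]$ and $X_t=1/2$ for $t\le0$. Let $U_i$ be the value of $Z-1/2$ just before block $i$. In that block use $\bar\alpha=1-10\delta\,\mathrm{sign}(U_i)$, with $\mathrm{sign}(0)=1$. In this case
\[
\delta\tau\le\iota,\qquad\kappa^2/\delta=(\kappa\sqrt\tau)(\kappa\Gamma)/\iota\le\iota .
\]
Write \eqref{level} as $Z_t=Z_{t-1}+u_t+\kappa\eta_t\mathbf 1[t\text{ active}]$. If the earlier signals lie in $[1/8,1]$, then $u_t$ has sign $-\mathrm{sign}(U_i)$ and $\delta/8\le|u_t|\le12\delta$.

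Round 1 is active, and after any active round $|Z_t-1/2|\le1/4+C\sigma$. During a subsequent run of inactive rounds, $Z$ moves by at most $12\iota$ in the rest of the current block. In each later block it sets out towards $1/2$ and moves monotonically by at most $12\iota$. So $|X_t-1/2|\le1/4+C\sigma\le3/8$ throughout. This closes the induction and proves (i). It also gives $m_t\ge\delta H_n/8$, which proves (ii) by \eqref{hfacts}.

The terms $\kappa\eta_t\mathbf 1[t\text{ active}]$ are martingale differences, with total variance at most $\kappa^2\tau$ in a block. Thus
\[
\E U_{i+1}^2\le\E U_i^2-\frac{\delta\tau}{4}\E|U_i|+2(12\delta\tau)^2+2\kappa^2\tau .
\]
Since $U_1=0$, summing shows that the average of $\E|U_i|$ over the blocks is at most $C(\delta\tau+\kappa^2/\delta)\le C\iota$. Block $i$ can contain an inactive round only if $|U_i|\ge1/16$ or its martingale reaches $1/16$ in absolute value. By the inequalities of Markov and Doob, the expected fraction of such blocks is at most $C\iota$. If $\mu=0$, then $\kappa=0$, so $|Z_t-1/2|\le12\iota$ for all $t$ and every round is active. This proves (iii).

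\medskip\noindent\textbf{Case 2: $\kappa\sqrt\tau>a^{14}$.}
Now the noise sustains the level, and we damp it. Take $\iota=a^{42}$, $A=[-3/4,3/4]$, $X_t=a$ for $t\le0$, and
\[
\bar\alpha=1-\gamma,\qquad\gamma=\kappa^2\bar\sigma^2/a^2\le\kappa\sigma .
\]
Both $1/\sqrt\tau$ and $1/\Gamma$ are at most $\kappa a^{-14}$, so $\delta\le\kappa^2a^{14}\le\gamma\sigma$. Hence \eqref{level} becomes
\[
Z_t=(1-\gamma)Z_{t-1}+u_t+\kappa\eta_t\mathbf 1[t\text{ active}],\qquad|u_t|\le C\gamma\sigma ,
\]
where $u_t$ is determined before $\eta_t$ is drawn. An active round ends with $|Z_t|\le3/4+C\sigma$. In an inactive round $|Z_{t-1}|\ge1/2$, so $|Z_t|\le|Z_{t-1}|$. This proves (i).

The variable $\kappa\eta_t$ is symmetric, is bounded by $\sigma$, and has variance $\gamma a^2$. Using $6a^2z^2\le z^4/2+18a^4$, we get
\[
\E Z_t^4\le(1-\gamma)\E Z_{t-1}^4+6\gamma a^2\E Z_{t-1}^2+C\gamma\sigma\le(1-\gamma/2)\E Z_{t-1}^4+19\gamma a^4 .
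\]
As $Z_0=a$, it follows that $\E Z_t^4\le38a^4$ for all $t$. So each round is inactive with probability at most $Ca^4$, which proves (iii). Next,
\[
\E Z_t^2\ge(1-2\gamma)\E Z_{t-1}^2+\gamma a^2(1-Ca^4)-C\gamma\sigma\ge(1-2\gamma)\E Z_{t-1}^2+\gamma a^2/2 ,
\]
so $\E Z_t^2\ge a^2/4$ for all $t$.

One round changes $Z$ by at most $C\kappa\sigma$. Therefore $|X_{t-1-j}-Z_{t-1}|\le C\sigma(1+j\kappa)$. By \eqref{hfacts} and $\kappa L\le1$,
\[
|m_t/\delta-H_nZ_{t-1}|\le C\sigma\Gamma .
\]
For $n\ge\tau/2$ this gives $(\E m_t^2)^{1/2}\ge\delta\Gamma(ca-C\sigma)$, which proves (ii).
\end{proof}

\subsection{A matching algorithm (ARMA-Track)}

The algorithm aggregates short-lived ARMA filters, each of which carries its own guess of the hidden noise. Fix a power of two $\tau\le T$, and put $G=G_\B(\tau)$ and $v=1/(G\sqrt\tau)$. We write $[x]$ for $x$ clipped coordinatewise to $[-1,1]$.

We measure an error in the hidden noise by its effect on roughly the next $\tau$ rounds. For a sequence $f$ let $\|f\|_\tau^2=\sum_te^{-2t/\tau}f_t^2$, and consider the recursion
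\begin{equation}\label{rec}
f_t+\sum_{i=1}^q\beta_if_{t-i}=g_t\quad(t\ge0),\qquad(f_{-1},\dots,f_{-q})=y .
\end{equation}
For $\beta\in\Br(0)$ define $\|y\|_\beta=\|(f_t)_{t\ge-q}\|_\tau$, where $f$ is the solution for $g=0$. This is a Euclidean norm on $\R^q$. Fix an orthonormal basis for it, and let $\Lambda_\beta$ be the set of integer combinations of the basis that lie within $\|\cdot\|_\beta$-distance $\sqrt q$ of $[-1,1]^q$. Let $\mathcal N$ be a maximal $v$-separated subset, in $\ell_1$ distance, of $([-2,2]^k\times\B)\times\mathcal K\subset\R^{2d}$.

A \emph{segment} $S$ consists of four items.
\begin{itemize}
\item An interval $J$ of rounds, of length $\ell\in\{1,2,4,\dots,\tau\}$. Rounds after $T$ are not played.
\item A centre $\bar w=(\bar\theta,\bar\theta')\in\mathcal N$, where $\bar\theta=(\bar\alpha,\bar\beta)$.
\item A state $y\in\Lambda_{\bar\beta}$, which supplies the values $\hat\epsilon_t$ for the $q$ rounds before $J$.
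\item A \emph{spike} $(\xi_t,\xi_t')_{t\in J}$ in $\R^{2d}$. It is either zero or equal to $\pm\frac{8}{G\sqrt{|I|}}\mathbf 1[t\in I]\,\mathbf e$, where $\mathbf e$ is a coordinate vector and $I$ is obtained from $J$ by $j\ge0$ successive halvings. We call $j$ the depth, and give the zero spike depth $0$.
\end{itemize}
For $t\in J$ the segment forms $\hat\phi_t=(X_{t-1},\dots,X_{t-k},\hat\epsilon_{t-1},\dots,\hat\epsilon_{t-q})$ and computes a prediction and a noise estimate:
\begin{equation}\label{filter}
\hat p_t=\bar\theta'\cdot\hat\phi_t+\xi_t'\cdot[\hat\phi_t],\qquad
\hat\epsilon_t=X_t-\bar\theta\cdot\hat\phi_t-\xi_t\cdot[\hat\phi_t].
\end{equation}
Its \emph{final state} consists of its last $q$ values of $\hat\epsilon$, most recent first. Suppose that $S$ starts right after a segment $S^-$ with length $\ell^-$, centre $\bar w^-$ and final state $y^-$. We set
\[
\pi(S\mid S^-)=c_0\;2^{-|\log_2(\ell/\ell^-)|}\;\big(1+\|\bar w-\bar w^-\|_1/v\big)^{-2d-1}\;\big(1+\|y-y^-\|_{\bar\beta}\big)^{-q-1}\;4^{-j}.
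\]
There are $4d\cdot2^j$ nonzero spikes of depth $j$, and the sums over $y$ and $\bar w$ are bounded by volume comparison. So we can choose $c_0=c_0(k,q)$ with $\sum_S\pi(S\mid S^-)\le1$.

\begin{algorithm}[h!]
\caption{ARMA-Track}\label{alg}
\begin{algorithmic}[1]
\STATE Give weight $1$ to a dummy segment $S_0$ that ends at time $0$, with length $\tau$, any centre in $\mathcal N$, and final state $0$.
\FOR{$t=1$ to $T$}
\STATE Give each segment $S$ starting at $t$ the weight $\sum_{S^-}\mathrm{weight}(S^-)\,\pi(S\mid S^-)$, summed over the segments $S^-$ that end at $t-1$.
\STATE Predict the weighted average $\tilde X_t$ of $[\hat p_t]$ over the segments containing $t$.
\STATE Observe $X_t$, and multiply the weight of each such segment by $\exp(-(X_t-[\hat p_t])^2/8)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
For every nonempty $\B\subseteq\Br(0)$, every $V\ge0$ and every instance, the regret of Algorithm \ref{alg} is at most
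\[
C\big(T/\tau+V\sqrt\tau\,G_\B(\tau)+\log T\big).
\]
\end{theorem}

\noindent\textbf{Remark}: By \eqref{gain} and Lemma \ref{norm} there are at most $CT^C$ segments. Given the net $\mathcal N$, the algorithm therefore runs in polynomial time for fixed $k$ and $q$.

\begin{proof}
We compare the algorithm with a random chain of segments. Let $N=T/\tau+V/v$, so that the claimed bound is $C(N+\log T)$.

\medskip\noindent\textbf{Step 1: aggregation.}
For $|X_t|\le1$, the function $x\mapsto\exp(-(X_t-x)^2/8)$ is concave on $[-1,1]$. So line 5 multiplies the total weight by at most $\exp(-(X_t-\tilde X_t)^2/8)$, and the transfer in line 3 does not increase it. The final total weight is at least the contribution of any chain $S_1,\dots,S_n$ of consecutive segments that covers $[1,T]$. Since clipping only reduces the loss, every such chain satisfies
\begin{equation}\label{agg}
\sum_{t=1}^T(X_t-\tilde X_t)^2\le\sum_{t=1}^T(X_t-\hat p_t)^2+8\sum_{i=1}^n\log\frac1{\pi(S_i\mid S_{i-1})}.
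\end{equation}

\noindent\textbf{Step 2: the chain.}
Fix the instance and a comparator $\theta'$. Let $w_t=(\theta_t,\theta_t')$, with $w_t=w_T$ for $t>T$. This path has variation at most $2V$. Start from $\lceil T/\tau\rceil$ blocks of length $\tau$, and halve an interval $J$ whenever the variation of $w$ within $J$ exceeds $1/(G\sqrt{|J|})$. At most $2VG\sqrt\ell$ intervals of length $\ell$ are halved, so there are at most $7V/v$ halvings in all.

Let $J_1,\dots,J_n$ be the resulting intervals that meet $[1,T]$, and let $\ell_i=|J_i|$ and $\ell_0=\tau$. Then
\[
n\le CN,\qquad\sum_{i=1}^n|\log_2(\ell_i/\ell_{i-1})|\le CN .
\]
The second bound holds because a depth-first traversal of the forest of halvings crosses each edge twice. Choose $\bar w_i\in\mathcal N$ within distance $v$ of the first value of $w$ on $J_i$. Then
\[
\sum_{i\ge2}\|\bar w_i-\bar w_{i-1}\|_1/v\le2n+2V/v\le CN .
\]
Draw the state $y_i$ and the spike of $S_i$ as in Lemma \ref{seg} below. By part (ii) of that lemma, the expected loss of the chain exceeds the loss of $\theta'$ by at most $Cn$.

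\medskip\noindent\textbf{Step 3: the weight of the chain.}
For $i\ge2$, let $y_i^-$ be the final state of $S_{i-1}$. Both $y_i$ and $y_i^-$ estimate the same $q$ noise terms. By Lemma \ref{seg}, their errors are at most $\sqrt q$ in $\|\cdot\|_{\bar\beta_i}$ and at most $C$ in $\|\cdot\|_{\bar\beta_{i-1}}$, respectively. Lemma \ref{norm}(iii) and $G\le1/v$ then give
\[
\|y_i-y_i^-\|_{\bar\beta_i}\le C\big(1+\|\bar w_i-\bar w_{i-1}\|_1/v\big).
\]
For $i=1$, both $\|\bar w_1-\bar w_0\|_1/v$ and $\|y_1\|_{\bar\beta_1}$ are at most $CG\sqrt\tau\le CT^{q+1}$. Each spike has expected depth at most $C$. Using $\log(1+x)\le x$ and Step 2, the last sum in \eqref{agg} has expectation at most $C(N+\log T)$. Taking expectations in \eqref{agg} proves the theorem.
\end{proof}

We now prove the two lemmas. The first holds for every real $\tau\ge1$.

\begin{lemma}\label{norm}
Let $\beta\in\B$ and let $f$ solve \eqref{rec}.
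\begin{enumerate}
\item[(i)] $\|f\|_\tau\le\|y\|_\beta+G\|g\|_\tau$.
\item[(ii)] If $g_t=0$ for $t\ge\ell$, then $\|(f_{\ell-1},\dots,f_{\ell-q})\|_\beta\le e^{\ell/\tau}\|f\|_\tau$.
\item[(iii)] For $\beta'\in\Br(0)$ we have $\|y\|_\beta\le(1+G\|\beta-\beta'\|_1)\|y\|_{\beta'}$. Also $\|y\|_2\le\|y\|_\beta\le CG\|y\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The solution is the sum of the solution for $g=0$ and of $h*g$. Young's inequality, applied to the weighted sequences, gives $\|h*g\|_\tau\le G\|g\|_\tau$. This proves (i). For (ii), note that $(f_{t+\ell})_{t\ge-q}$ solves \eqref{rec} with zero input.

For (iii), let $f^0$ and $f'$ be the solutions with state $y$ and zero input for $\beta$ and $\beta'$. Then $f'=f^0+h*g$, where $g_t=\sum_i(\beta_i-\beta_i')f'_{t-i}$. Since $\|g\|_\tau\le\|\beta-\beta'\|_1\|f'\|_\tau$, the first claim follows. Taking $\beta'=0$ gives $\|y\|_\beta\le CG\|y\|_2$, and the remaining inequality is immediate from the definition.
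\end{proof}

\begin{lemma}\label{seg}
Let $J$ and $\bar w$ be an interval and its centre from Step 2, and let $y^*$ be the vector of the $q$ true noise terms before $J$. There are a random state $y$ with $\|y-y^*\|_{\bar\beta}\le\sqrt q$, and a random spike of expected depth at most $C$, such that the following hold.
\begin{enumerate}
\item[(i)] If $J\subseteq[1,T]$, the final state always differs from the corresponding true noise terms by at most $C$ in $\|\cdot\|_{\bar\beta}$.
\item[(ii)] $\E\sum_{t\in J,\,t\le T}\big[(X_t-\hat p_t)^2-(X_t-\theta_t'\cdot\phi_t)^2\big]\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We make both choices unbiased. To obtain $y$, round each coordinate of $y^*$ in the chosen orthonormal basis to an adjacent integer at random, so that $\E y=y^*$.

Let $\ell=|J|$ and $(\nu_t,\nu_t')=w_t-\bar w$. The $\ell_1$ norm of the first value of this path plus its variation within $J$ is at most $u=2/(G\sqrt\ell)$. Expand the path in indicators of suffixes of $J$. Each suffix is a disjoint union of dyadic subintervals, with at most one of each depth. Hence
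\[
(\nu_t,\nu_t')=\sum_{I,\mathbf e}\lambda_{I,\mathbf e}\mathbf 1[t\in I]\,\mathbf e,\qquad\sum_{I\text{ of depth }j}\ \sum_{\mathbf e}|\lambda_{I,\mathbf e}|\le u\quad\text{for every }j.
\]
Choose the spike given by $I$, $\mathbf e$ and the sign of $\lambda_{I,\mathbf e}$ with probability $|\lambda_{I,\mathbf e}|G\sqrt{|I|}/8$. Depth $j$ receives probability at most $2^{-j/2}/4$. These numbers sum to less than one, and the remaining probability goes to the zero spike. The expected depth is bounded, and $\E(\xi_t,\xi_t')=(\nu_t,\nu_t')$.

Shift time so that $J$ starts at $0$. By \eqref{model} and \eqref{filter}, the error $f_t=\hat\epsilon_t-\epsilon_t$ solves \eqref{rec} with coefficients $\bar\beta$, state $y-y^*$ and input
\[
g_t=\nu_t\cdot\phi_t-\xi_t\cdot[\hat\phi_t].
\]
After the last played round of $J$, continue the recursion with $g_t=0$. We have $\|g\|_2\le u\sqrt\ell+8/G=10/G$, so $\|f\|_\tau\le\sqrt q+10$ by Lemma \ref{norm}(i). Since $\ell\le\tau$, Lemma \ref{norm}(ii) proves (i). We also get
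\begin{equation}\label{ltwo}
\sum_{-q\le t<\ell}f_t^2\le C .
\end{equation}

For (ii) we need the mean of the error to be bounded in $\ell_1$. The instance is fixed and the spike is unbiased, so
\[
\E g_t=\E\big[\xi_t\cdot(\phi_t-[\hat\phi_t])\big].
\]
The spike involves a single coordinate and has $\ell_2$ norm at most $8/G$. Clipping does not increase the error in any coordinate, because $\|\phi_t\|_\infty\le1$. So Cauchy--Schwarz and \eqref{ltwo} give $\sum_t|\E g_t|\le C/G$. Now $\E f$ solves \eqref{rec} with zero state and input $\E g$, and $\sum_{j<\tau}|h_j|\le eG$. Therefore
\begin{equation}\label{lone}
\sum_{-q\le t<\ell}|\E f_t|\le C .
\end{equation}

The prediction error is
\[
\Delta_t=\hat p_t-\theta_t'\cdot\phi_t=\bar\theta'\cdot(\hat\phi_t-\phi_t)-g_t',\qquad g_t'=\nu_t'\cdot\phi_t-\xi_t'\cdot[\hat\phi_t].
\]
The sequence $g'$ obeys the same two bounds as $g$, and $G\ge1$. So \eqref{ltwo} and \eqref{lone} give $\sum_t\Delta_t^2\le C$ and $\sum_t|\E\Delta_t|\le C$. The left side of (ii) equals
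\[
\E\sum_t\Delta_t^2-2\sum_t(X_t-\theta_t'\cdot\phi_t)\,\E\Delta_t ,
\]
which is at most $C$.
\end{proof}

\section{Additional results}

In this section we consider a learner who knows the coefficients, and then return to the case of fixed coefficients.

\subsection{Known coefficients}\label{sec:known}

Suppose that the learner is given $\theta_1,\dots,\theta_T$ in advance and competes with the generating model, whose loss is $\sum_t\epsilon_t^2$. Denote the minimax regret by $R_T^{\mathrm{known}}(V,\B)$. Only $q$ numbers, the initial noise terms, now separate the learner from the benchmark. Under the root condition, their cost can be polynomial in $T$.

\begin{theorem}\label{informed}
For every $V$ we have $R_T^{\mathrm{known}}(V,\Bs(0))\le C\log T$. For $q\ge2$ there is $\mu_0(q)>0$ such that, for all $0\le\mu\le\mu_0$ and $1\le V\le T$,
\[
c\,\Xi-C\log T\le R_T^{\mathrm{known}}(V,\Br(\mu))\le C(\Xi+\log T),\qquad
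\Xi=\min\Big\{V\mu^{-q},\ T^{\frac q{q+1}}V^{\frac1{q+1}}\Big\}.
\]
The lower bound uses a deterministic coefficient path, no AR part, and i.i.d.\ noise.
\end{theorem}

\begin{proof}
Both bounds are governed by the growth of the solutions of
\begin{equation}\label{hom}
f_t+\sum_{i=1}^q\beta_{t,i}f_{t-i}=0,\qquad t=1,\dots,T .
\end{equation}

\noindent\textbf{Step 1: upper bounds.}
Suppose that every solution satisfies $|f_t|\le K\max_{s\le0}|f_s|$, where $K\ge1$. For each point of a grid in $[-1,1]^q$ with spacing $1/(KT)$, run the recursion \eqref{model} with that point as the initial noise. The error in the recovered noise solves \eqref{hom}, so one of these predictors is always within $1/T$ of the benchmark. Exponential weights, as in \eqref{agg}, then gives regret at most $C\log(KT)$.

For $\Bs(0)$ we can take $K=1$. In general, parts (ii) and (iii) of Lemma \ref{norm} show that round $t$ multiplies the norm of the state by at most $e^{1/\tau}(1+G\|\beta_{t+1}-\beta_t\|_1)$, where $G=G_\B(\tau)$. So we can take $K=CG\exp(T/\tau+VG)$. By \eqref{gain}, the choices $\tau=T$ and $\tau=(T/V)^{1/(q+1)}$ give the two terms of $\Xi$.

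\medskip\noindent\textbf{Step 2: growth forces regret.}
Take $\alpha_t=0$, and $X_t=0$ for $t\le0$. Let $\epsilon_{1-q},\dots,\epsilon_T$ be i.i.d.\ with the density $p$ from the proof of Theorem \ref{lower}, with $\sigma=2^{-q}$. Then $|X_t|\le1$. We may assume that the learner is deterministic and that $|\tilde X_t|\le1$. Its expected regret is $\sum_t\E D_t^2$, where $D_t=X_t-\epsilon_t-\tilde X_t$ is a function of $(\epsilon_s)_{s<t}$.

Let $f\ne0$ solve \eqref{hom}, and let $F_t=\sum_{s=1-q}^tf_s^2$. Adding $x(f_s)_{s<t}$ to $(\epsilon_s)_{s<t}$ leaves $X_1,\dots,X_{t-1}$ unchanged, and so changes $D_t$ by exactly $-xf_t$. The joint density of the noise is $C^1$ with compact support. Integration by parts along lines parallel to $f$ therefore gives
\[
\E\Big[D_t\sum_{s<t}f_s\frac{p'(\epsilon_s)}{p(\epsilon_s)}\Big]=f_t .
\]
The inner sum has second moment $\pi^2F_{t-1}/\sigma^2$. By Cauchy--Schwarz,
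\begin{equation}\label{trees}
\sum_{t=1}^T\E D_t^2\ge\frac{\sigma^2}{\pi^2}\sum_{t=1}^T\frac{f_t^2}{F_{t-1}}\ge\frac{\sigma^2}{\pi^2}\log\frac{F_T}{F_0}.
\end{equation}

\noindent\textbf{Step 3: growth from little drift.}
Take $P_i,A_i,t_i$ from Lemma \ref{res} below. For $0<\delta\le1$, let $\beta^{(i)}$ have the roots $1+\delta\lambda$, where $\lambda$ runs over the zeros of $P_i$. Its MA polynomial is $(\delta z)^qP_i((z^{-1}-1)/\delta)$. Since $P_1-P_2$ is constant,
\[
\|\beta^{(1)}-\beta^{(2)}\|_1\le C\delta^q .
\]
Let $\nabla f_t=(f_{t+1}-f_t)/\delta$. Under \eqref{hom} with $\beta_t=\beta^{(i)}$, the vector $(f,\nabla f,\dots,\nabla^{q-1}f)$ at index $t-q+1$ is $I+\delta A_i$ times the same vector at index $t-q$.

A \emph{period} consists of $\lceil t_1/\delta\rceil$ rounds of $\beta^{(1)}$ followed by $\lceil t_2/\delta\rceil$ rounds of $\beta^{(2)}$. As $\delta\to0$, its transition matrix tends to $e^{t_2A_2}e^{t_1A_1}$. So there are constants $\delta_0,c_1\in(0,1)$ such that, for all $\delta\le\delta_0$, this matrix has spectral radius at least $e^{c_1}$ and both $\beta^{(i)}$ lie in $\Br(c_1\delta)$.

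Put $\mu_0=c_1\delta_0$ and $\delta=\max\{\mu/c_1,\ \delta_0(V/T)^{1/(q+1)}\}$. The horizon and the variation budget allow
\[
n=\big\lfloor c\min\{T\delta,V\delta^{-q}\}\big\rfloor\ge c\,\Xi-1
\]
periods, after which we keep $\beta_t$ constant. Some real initial vector of norm one reaches norm at least $e^{c_1n}$ after these periods. The corresponding solution has $F_0\le C$ and $F_T\ge c\,\delta^{2q-2}e^{2c_1n}$. Since $\delta\ge\delta_0/T$, the bound follows from \eqref{trees}.
\end{proof}

\begin{lemma}\label{res}
For $q\ge2$ there are monic real polynomials $P_1,P_2$ of degree $q$, and times $t_1,t_2>0$, with the following properties. The difference $P_1-P_2$ is constant, and all zeros of $P_1$ and $P_2$ have negative real part. The matrix $e^{t_2A_2}e^{t_1A_1}$ has spectral radius greater than one, where $A_i$ is the companion matrix of the equation $P_i(\frac d{dt})x=0$.
\end{lemma}

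\begin{proof}
For $q=2$ this is parametric resonance. Run $x''+\gamma x'+ux=0$ with $u=1$ for time $\pi/2$, and then with $u=4$ for time $\pi/4$. For $\gamma=0$ the resulting map is $(x,x')\mapsto(-x/2,-2x')$. Fix $\gamma>0$ so small that the spectral radius still exceeds one. Both equations are then stable.

For $q>2$ we add fast stable modes. With $\partial=\frac d{dt}$, the same times, and $u\in\{1,4\}$, consider
\[
(\partial^2+\gamma\partial)(1+\partial/M)^{q-2}x+ux=0 .
\]
Put $x_j=(1+\partial/M)^{q-2-j}x$ for $0\le j\le q-2$. The coordinates $(x_0,x_0',x_1,\dots,x_{q-2})$ do not depend on $u$, and in them the equation reads
\[
x_0''+\gamma x_0'+ux_{q-2}=0,\qquad x_j'=M(x_{j-1}-x_j)\quad(j\ge1).
\]
For $j\ge1$, the value $x_j(t)$ is a weighted average of $x_j(0)$ and past values of $x_{j-1}$. So Gr\"onwall's inequality bounds each solution on bounded time intervals, uniformly in $M$. Hence $x_0$ is Lipschitz uniformly in $M$, and $x_j(t)-x_0(t)\to0$ boundedly for $t>0$ as $M\to\infty$.

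Each of the two flow maps therefore converges to the map that applies the second-order flow to $(x_0,x_0')$ and then sets every $x_j$ equal to $x_0$. The nonzero eigenvalues of these limits, and of their product, are those of the case $q=2$. For large $M$, each flow map thus has spectral radius below one, while their product has spectral radius above one. Multiplying the two equations by $M^{q-2}$ gives $P_1$ and $P_2$.
\end{proof}

\subsection{Application to fixed coefficients}

With $V=0$ and $\tau>T/2$, Theorem \ref{upper} gives regret $O(\log T)$ on all of $\Br(0)$. This holds against the best ARMA predictor in hindsight and under bounded adversarial noise, a comparison that the conclusion of \cite{AHMS13} regarded as impossible.

The set $\Br(0)$ cannot be enlarged. If a fixed $\beta$ has a root with $|\rho|>1$, apply \eqref{trees} with $f_t=\mathrm{Re}\,\rho^t$ and $\sigma=1/(1+\|\beta\|_1)$. The regret is then linear in $T$, even with i.i.d.\ noise and known coefficients. This agrees with the classical theory of non-invertible moving averages \cite{SSW80}, and is the reason for Assumption 3 in Section \ref{sec:ass}.

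\section{Conclusion and discussion}

We determined the minimax regret of ARMA prediction under drift for the two standard conditions on the MA part. Drift is amplified by the gain of the inverse MA filter. The $\ell_1$ condition of \cite{AHMS13} keeps this gain linear in the time scale, whereas invertibility allows it to grow like the $q$th power. The $\ell_1$ condition also rules out resonance between models that are each invertible.

Three questions remain. First, our constants are not optimized in $k$ and $q$, and the algorithm is polynomial only when these are fixed. It would be useful to attain the same rate at the computational cost of the algorithms in \cite{AHMS13}. Second, in Theorem \ref{lower} the AR coefficient may react to the past of the series, and for $\mu>0$ the noise may be suspended in a small fraction of the rounds. We do not know whether the same rates hold throughout for a deterministic coefficient path and independent noise. Third, we treated only the squared loss, and the rates for general convex losses are open.

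\begin{thebibliography}{AHMS13}

\bibitem[AHMS13]{AHMS13} O.~Anava, E.~Hazan, S.~Mannor and O.~Shamir. Online learning for time series prediction. \emph{COLT}, 2013. arXiv:1302.6927.

\bibitem[BW20]{BW20} D.~Baby and Y.-X.~Wang. Adaptive online estimation of piecewise polynomial trends. \emph{NeurIPS}, 2020. arXiv:2010.00073.

\bibitem[BW21]{BW21} D.~Baby and Y.-X.~Wang. Optimal dynamic regret in exp-concave online learning. \emph{COLT}, 2021. arXiv:2104.11824.

\bibitem[CDS79]{CDS79} F.~Colombini, E.~De Giorgi and S.~Spagnolo. Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps. \emph{Ann. Scuola Norm. Sup. Pisa}, 6, 1979.

\bibitem[Des70]{Des70} C.~A.~Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. \emph{Electronics Letters}, 6, 1970.

\bibitem[GL95]{GL95} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

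\bibitem[GLS$^+$20]{GLS20} U.~Ghai, H.~Lee, K.~Singh, C.~Zhang and Y.~Zhang. No-regret prediction in marginally stable systems. \emph{COLT}, 2020. arXiv:2002.02064.

\bibitem[GRS15]{GRS15} C.~Giraud, F.~Roueff and A.~Sanchez-Perez. Aggregation of predictors for nonstationary sub-linear processes and online adaptive forecasting of time varying autoregressive processes. \emph{Annals of Statistics}, 43, 2015. arXiv:1404.6769.

\bibitem[HW98]{HW98} M.~Herbster and M.~K.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem[KPMC21]{KPMC21} M.~Karanasos, A.~Paraskevopoulos, T.~Magdalinos and A.~Canepa. A unified theory for ARMA models with varying coefficients: one solution fits all. arXiv:2110.06168, 2021.

\bibitem[LHZS16]{LHZS16} C.~Liu, S.~C.~H.~Hoi, P.~Zhao and J.~Sun. Online ARIMA algorithms for time series prediction. \emph{AAAI}, 2016.

\bibitem[LWZ$^+$26]{LWZ26} Y.~Li, W.~Wu, H.~Zhang, Q.~Wang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

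\bibitem[SSW80]{SSW80} L.~A.~Shepp, D.~Slepian and A.~D.~Wyner. On prediction of moving-average processes. \emph{Bell System Technical Journal}, 59, 1980.

\bibitem[WYY$^+$26]{WYY26} Y.~Wang, W.~Yang, S.~Yang, W.~Jiang, Y.~Wan and L.~Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

\bibitem[XBL16]{XBL16} C.~Xie, A.~Bijral and J.~Lavista Ferres. NonSTOP: a nonstationary online prediction method for time series. arXiv:1611.02365, 2016.

\end{thebibliography}
\end{document}
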